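# Unbiased Sampling of Dependency Trees in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Stanojević (2022) showed that $k$ unbiased single-root dependency trees over $n$ words can be sampled in expected time $O(n^3+kh)$, where the hitting time $h$ depends on the weights and can be arbitrarily large. The same work samples $k$ trees without replacement in time $O(kn^3)$.

We improve both bounds for all non-negative weights. Our first algorithm eliminates the words from the graph and then reinserts them into a growing tree. It draws $k$ unbiased trees in expected time $O(n^3+kn)$, so its cost per tree is optimal. Our second algorithm draws $k$ trees without replacement in expected time $O(n^3+kn^2)$.

## 1 Introduction

A graph-based dependency parser scores every possible attachment of a word to a head. These scores define a distribution over trees, usually restricted to trees in which exactly one word is attached to ROOT. Expectations that do not decompose over edges are estimated by sampling, which can require many trees for the same sentence.

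Zmigrod et al. (2021) began the study of sampling under the single-root constraint. Stanojević (2022) found that their random-walk sampler was biased, gave two unbiased replacements, and reduced the cost of sampling without replacement (SWOR). That work leaves a choice between random walks, which are fast for favourable weights, and determinant methods, which are predictable but expensive. It closes by asking for a sampler that combines their advantages.

We contribute (i) an unbiased sampler whose expected time per tree is proportional to the length of its output, whatever the weights, and (ii) an incremental SWOR algorithm that saves a factor of $n$ in expected time per tree without increasing the worst-case bound.

| Task | Algorithm | Preprocessing | Per tree, expected | Per tree, worst case |
|---|---|---|---|---|
| With replacement | Colbourn et al. (1996) | – | $O(n^\omega)$ | $O(n^\omega)$ |
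| | Stanojević (2022) | $O(n^3)$ | $O(h)$ | unbounded |
| | **Theorems 1 and 2** | $O(n^3)$ | $O(n)$ | $O(n^2)$ |
| Without replacement | Stanojević (2022) | $O(n^3)$ | $O(n^3)$ | $O(n^3)$ |
| | **Theorem 3** | $O(n^\omega)$ | $O(n^2)$ | $O(n^3)$ |

Here $\omega\in(2,3]$ is any exponent for which matrices can be multiplied in time $O(n^\omega)$. Our per-tree bounds do not use fast matrix multiplication.

## 2 Distributions over Dependency Trees

The words are numbered $1,\dots,n$, not necessarily in sentence order, and ROOT is $0$. For a word $y$ and a node $x\ne y$, let $w(y,x)\ge0$ be the weight of $y$ taking $x$ as its head.

A **spanning tree** is a map $t$ from words to heads such that following heads from any word leads to ROOT. Its **weight** is $w(t)=\prod_y w(y,t(y))$.

A **dependency tree** is a spanning tree in which exactly one word, the **top word**, has head $0$. Let $D$ be the set of dependency trees. We assume that $Z_D=\sum_{t\in D}w(t)$ is positive and put $p(t)=w(t)/Z_D$.

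A sampler is **unbiased** if its outputs are independent with distribution $p$. In **sampling without replacement**, each output has distribution $p$ conditioned on differing from all earlier outputs. The number of outputs is then at most the size of the support of $p$.

As in earlier work, arithmetic on real numbers is exact and has unit cost, as does drawing a uniform random number. We use the result of Koo et al. (2007) that $Z_D$ and all edge marginals follow, in $O(n^2)$ further operations, from the determinant and inverse of one $n\times n$ matrix.

## 3 Previous Work on Sampling Trees

### 3.1 Random-Walk Samplers

The algorithm of Wilson (1996) builds a spanning tree from loop-erased random walks. Stanojević (2022) adapts it in two ways. WilsonMarginal first draws the top word from its marginal, and WilsonReject discards trees with several ROOT edges. Dobre (2024) combines the latter with a trie for SWOR.

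The walks always take at least $n$ steps, and no function of $n$ bounds their expected length. For example, let word 1 have only a ROOT edge. Let words 2 and 3 choose each other with weight $1$ and choose word 1 with weight $\varepsilon$. The walk then needs about $1/\varepsilon$ steps to leave the pair. Tam et al. (2024) skip such bottlenecks by solving linear systems during the walk.

Faster approximate samplers exist for restricted graphs. Write $m$ for the number of edges and let $\tilde O$ hide logarithmic factors. For undirected graphs, Anari, Liu and Vuong (2022) take $\tilde O(n)$ time per tree after $\tilde O(m)$ preprocessing. For unweighted Eulerian digraphs, Gao (2027), improving on Anari (2026), takes $\tilde O(m)$ time per tree. Dependency graphs generally belong to neither class. They also have $m=n^2$, so even a sampler linear in $m$ would spend a factor of $n$ more per tree than ours.

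### 3.2 Algebraic Samplers

Colbourn, Myrvold and Neufeld (1996) draw heads one at a time while updating a matrix inverse. This takes $O(n^3)$ time per tree, or $O(n^\omega)$ with fast matrix multiplication. Both SWOR algorithms of Stanojević (2022) use the cubic version.

The closest precursor of our method is due to Durfee, Peebles, Peng and Rao (2017, §7). They turn a random spanning tree of a Schur complement into one of the original graph, when the graph is undirected and the eliminated vertices form an independent set. We also undo eliminations. The new ingredient is a rule that does so for directed single-root trees in constant time per changed edge.

The elimination itself is the classical star–mesh transformation, which Fomin, Grigoriev and Koshevoy (2016) use to count weighted directed spanning trees. Random elimination orders appear in the Laplacian solver of Kyng and Sachdeva (2016).

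## 4 Sampling by Reinserting Words

We describe the preprocessing in §4.1, the sampler in §4.2, and its linear-time implementation in §4.3.

### 4.1 Eliminating Words

Give the number 1 to a word whose ROOT edge has positive marginal, and call it the **anchor**. Number the other words uniformly at random. Starting from $w_n=w$, compute for $v=n,\dots,2$

$$
d_v=\sum_{x=1}^{v-1}w_v(v,x),\qquad q_v(x)=\frac{w_v(v,x)}{d_v}\quad(0\le x<v),
$$

$$
w_{v-1}(y,x)=w_v(y,x)+w_v(y,v)\,q_v(x)\qquad(1\le y<v,\ 0\le x<v,\ x\ne y). \tag{1}
$$

The sum defining $d_v$ omits ROOT, so $q_v(1),\dots,q_v(v-1)$ form a probability distribution.

Initially every word has a path of positive-weight head choices to the anchor. Equation (1) preserves this property, because it bypasses $v$. Hence every $d_v$ is positive. Since also $w_v(1,0)\ge w(1,0)>0$, the weights $w_v$ define a distribution $p_v$ over dependency trees on the words $1,\dots,v$. In particular, $p_n=p$.

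### 4.2 Improvement 1: Reinsert

Equation (1) splits each edge into a direct part and a part that passes through $v$. To reinsert $v$, we choose between these parts for every edge of the current tree. Words whose edges pass through $v$ are **marked** and become its dependents. Word $v$ inherits the old head of one of them.

The choice of that word matters. A natural rule is to take a marked word closest to ROOT, but this is biased. Consider five words with equal weights and a uniform tree on the first four. Suppose that 1 is the top word, 2 has head 1, and the marked words are 3 and 4. There are eight equally likely pairs of heads for 3 and 4. The rule attaches word 5 to word 1 in five cases and to word 2 in three, although the two resulting trees have equal weight.

Our algorithm makes the choice using a list $\sigma$ that it maintains alongside the tree.

**Algorithm 1: Reinsert**

1. Set $t(1)=0$ and $\sigma=(1)$.
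2. For $v=2,\dots,n$, perform step $v$:
   - Mark each word $y<v$ independently with probability
     $$\frac{w_v(y,v)\,q_v(t(y))}{w_{v-1}(y,t(y))}.$$
   - If no word is marked, draw $t(v)\in\{1,\dots,v-1\}$ from $q_v$ and append $v$ to $\sigma$.
   - Otherwise let $y^*$ be the first marked word in $\sigma$. Set $t(v)=t(y^*)$ and insert $v$ immediately before $y^*$. Then set $t(y)=v$ for every marked $y$.
3. Return $t$.

Call $(t,\sigma)$ an **ordered tree** if the first word of $\sigma$ has head $0$ and every other word has an earlier word of $\sigma$ as its head. Any such $t$ is a dependency tree. After step $v$, the algorithm holds an ordered tree with $w_v(t)>0$, so the denominators above are positive.

**Theorem 1.** *For every fixed numbering of the non-anchor words, Reinsert returns each $t\in D$ with probability $p(t)$.*

*Proof.* We define a family of distributions over ordered trees, show that all of them have the correct tree marginal, and show that the algorithm stays in this family.

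**The family.** Let $Q$ be any stochastic matrix on $\{1,\dots,m\}$ with positive entries, and let $\pi$ be its stationary distribution. For a proper subset $S$, let $Q_S$ be the corresponding principal submatrix and put

$$N_S=\sum_{i\ge0}(Q_S)^i=(I-Q_S)^{-1}.$$

For an ordered tree on these $m$ words, define

$$
\lambda_Q(t,\sigma)=\pi(\sigma_m)\prod_{j=2}^{m}N_{\{\sigma_1,\dots,\sigma_{j-1}\}}\big(t(\sigma_j),\sigma_{j-1}\big). \tag{2}
$$

We call the term with index $j$ the *factor of* $\sigma_j$.

We claim that $\sum_\sigma\lambda_Q(t,\sigma)$, summed over the lists that make $(t,\sigma)$ an ordered tree, does not depend on $t$. Run a stationary chain $(X_i)_{i\le0}$ with transition matrix $Q$. Give $X_0$ the head $0$, and give every other word the state that follows its last visit. The probabilistic form of the Markov chain tree theorem (Anantharam and Tsoucas, 1989; Aldous and Fill, 2002, §9.2) states that this produces each dependency tree $t$ with probability

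$$c_Q\prod_{y:\,t(y)\ne0}Q(y,t(y)),$$

where $c_Q>0$ does not depend on $t$.

Now also list the words by their last visits, most recent first. The outcome is $(t,\sigma)$ exactly when the trajectory ends as follows. It visits $\sigma_m$. Then, for $j=m,\dots,2$, it steps from $\sigma_j$ to $t(\sigma_j)$ and walks inside $\{\sigma_1,\dots,\sigma_{j-1}\}$ to $\sigma_{j-1}$, with the final walk ending at time $0$. This decomposition is unique, so the outcome has probability

$$\lambda_Q(t,\sigma)\prod_{y:\,t(y)\ne0}Q(y,t(y)).$$

Summing over $\sigma$ gives $\sum_\sigma\lambda_Q(t,\sigma)=c_Q$, as claimed.

The distribution

$$\mu_{m,Q}(t,\sigma)\ \propto\ w_m(t)\,\lambda_Q(t,\sigma)$$

therefore has tree marginal $p_m$. So does every member of the closure $\mathcal M_m$ of the set of all $\mu_{m,Q}$.

The algorithm starts in $\mathcal M_1$. Step $v$ acts linearly, and hence continuously, on distributions over the finitely many ordered trees of positive weight. It remains to show that it sends each $\mu_{v-1,Q}$ into $\mathcal M_v$.

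**An extension of $Q$.** Let $J=\{1,\dots,v-1\}$ and $0<\varepsilon<1$. For $x,u\in J$, define

$$
\begin{aligned}
Q^\varepsilon(x,u)&=(1-\varepsilon)Q(x,u), & Q^\varepsilon(x,v)&=\varepsilon,\\
Q^\varepsilon(v,u)&=(1-\varepsilon)q_v(u)+\varepsilon/v,\qquad & Q^\varepsilon(v,v)&=\varepsilon/v.
\end{aligned}
$$

This is a positive stochastic matrix. Write $N^\varepsilon$ and $\pi^\varepsilon$ for its associated quantities. For $S\subsetneq J$, continuity of matrix inversion gives, as $\varepsilon\to0$,

$$
N^\varepsilon_S\to N_S,\qquad
N^\varepsilon_{S\cup\{v\}}\to
\begin{pmatrix}I-Q_S&0\\-q_v|_S&1\end{pmatrix}^{-1}
=\begin{pmatrix}N_S&0\\q_v|_S\,N_S&1\end{pmatrix}. \tag{3}
$$

The limiting chain has the unique stationary distribution $(\pi,0)$, so $\pi^\varepsilon\to(\pi,0)$. The stationarity equation at $v$ then gives $\pi^\varepsilon(v)/\varepsilon\to1$. Since $Q^i(x,u)\to\pi(u)$ as $i\to\infty$, we obtain

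$$
\pi^\varepsilon(v)\,N^\varepsilon_J(x,u)
=\frac{\pi^\varepsilon(v)}{\varepsilon}\sum_{i\ge0}\varepsilon(1-\varepsilon)^iQ^i(x,u)\ \to\ \pi(u). \tag{4}
$$

**One step of the algorithm.** Write $\mu_{v-1,Q}=w_{v-1}\lambda_Q/C$. By (1), the probability of starting from $(t,\sigma)$ and marking exactly the set $Y$ is

$$
\frac{\lambda_Q(t,\sigma)}{C}\prod_{y\in J\setminus Y}w_v(y,t(y))\prod_{y\in Y}w_v(y,v)\,q_v(t(y)). \tag{5}
$$

This formula also holds when $w_{v-1}(t)=0$, since it then vanishes. We show that every ordered tree $(t',\sigma')$ on $v$ words satisfies

$$
\Pr[\text{step }v\text{ produces }(t',\sigma')]
=\frac{w_v(t')}{C\,d_v}\,\lim_{\varepsilon\to0}\lambda_{Q^\varepsilon}(t',\sigma'). \tag{6}
$$

The old list $\sigma$ must be $\sigma'$ with $v$ deleted. The marked set $Y$ must be the set of dependents of $v$ in $t'$. There are three cases.

*Case 1: $v$ is last in $\sigma'$.* Then $Y$ is empty and $t$ is the restriction of $t'$ to $J$. Multiplying (5) by $q_v(t'(v))$ gives $w_v(t')\lambda_Q(t,\sigma)/(Cd_v)$. By (3) and (4), $\lambda_{Q^\varepsilon}(t',\sigma')\to\lambda_Q(t,\sigma)$, so (6) holds.

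*Case 2: $v$ is followed by a word $y^*\notin Y$.* The algorithm never produces this outcome. The last word of $\sigma'$ lies in $J$, so (3) gives a finite limit for every factor of $\lambda_{Q^\varepsilon}(t',\sigma')$. The factor of $y^*$ lies in the upper right block of (3) and tends to $0$. Both sides of (6) vanish.

*Case 3: $v$ is followed by a word $y^*\in Y$.* All dependents of $v$ come after $v$, so $y^*$ is the first member of $Y$. For $y\in J$, let $S_y$ be the set of words before $y$ in $\sigma$. Put $F_y(x)=N_{S_y}(x,u)$, where $u$ immediately precedes $y$ in $\sigma$. For the first word of $\sigma$, put $F_y=1$.

The old tree must have $t(y^*)=t'(v)$, and $t(y)=t'(y)$ for $y\in J\setminus Y$. Each $y\in Y\setminus\{y^*\}$ may have any head in $S_y$, and every combination of these choices is an ordered tree. Summing (5) over them gives

$$
\frac{w_v(t')}{C\,d_v}\ \pi(\sigma_{v-1})\ F_{y^*}(t'(v))
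\prod_{y\in J\setminus Y}F_y(t'(y))
\prod_{y\in Y\setminus\{y^*\}}\ \sum_{x\in S_y}q_v(x)F_y(x).
$$

In $\lambda_{Q^\varepsilon}(t',\sigma')$, the stationary probability tends to $\pi(\sigma_{v-1})$. By (3), the factors have the following limits:

- The factor of $v$ tends to $F_{y^*}(t'(v))$. If $v$ is first, this factor is absent and $F_{y^*}=1$.
- The factor of $y^*$ tends to $1$.
- The factor of $y\in J\setminus Y$ tends to $F_y(t'(y))$, with the same convention if $y$ is first.
- The factor of $y\in Y\setminus\{y^*\}$ tends to $\sum_{x\in S_y}q_v(x)F_y(x)$.

This proves (6) in the last case.

Summing (6) over all outcomes shows that the normalizing constant of $\mu_{v,Q^\varepsilon}$ tends to $Cd_v$. The distribution after step $v$ is thus $\lim_{\varepsilon\to0}\mu_{v,Q^\varepsilon}\in\mathcal M_v$. By induction, the tree after step $v$ has distribution $p_v$ for every $v$. ∎

The matrix $Q$ appears only in the proof. The algorithm never simulates this chain.

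### 4.3 Expected Runtime of Reinsert

Algorithm 1 tosses $\Theta(n^2)$ coins, but few of them produce a mark. We can jump directly to those that do.

**Theorem 2.** *After $O(n^3)$ preprocessing, Reinsert draws each tree in expected time $O(n)$ and worst-case time $O(n^2)$. Hence $k$ unbiased dependency trees take expected time $O(n^3+kn)$. The expectation includes the random numbering, and the constants do not depend on the weights.*

*Proof.* The elimination takes $O(n^3)$ time. Given the numbering, repeated runs are independent with distribution $p$ by Theorem 1. Their joint distribution does not depend on the numbering, so they are also independent unconditionally.

**Skipping coins.** Whenever a word $y$ receives a head $x$, the current step is $s=\max(x,y)$, counting initialization as step 1. The word keeps that head until its next mark. By (1), this mark occurs at step $v>s$ with probability

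$$
\left(\prod_{u=s+1}^{v-1}\frac{w_u(y,x)}{w_{u-1}(y,x)}\right)\frac{w_v(y,v)\,q_v(x)}{w_{v-1}(y,x)}
=\frac{w_v(y,v)\,q_v(x)}{w_s(y,x)}.
$$

With the remaining probability $w(y,x)/w_s(y,x)$, the word is never marked again. This distribution depends only on $(y,x)$.

For each pair with $w_s(y,x)>0$, we build an alias table. Such a table takes $O(n)$ time to build and $O(1)$ time per draw (Vose, 1991), so all tables together take $O(n^3)$ time. Whenever a word receives a head, we draw the step of its next mark and put the word in that step's bucket. At step $v$, the bucket contains exactly the marked words.

We store $\sigma$ in the order-maintenance structure of Dietz and Sleator (1987). It supports insertion next to a given element, and comparison of two elements' positions, in $O(1)$ worst-case time. A step with $j$ marks now costs $O(1+j)$. This proves the worst-case bound.

**Counting marks.** We use backwards analysis (Seidel, 1993). Form the matrix with rows $1,\dots,n$ and columns $0,\dots,n$ whose off-diagonal entries are $-w(y,x)$ and whose diagonal entries are $\sum_{x\ge1,\,x\ne y}w(y,x)$. Gaussian elimination preserves its zero row sums over the word columns, so (1) is exactly elimination with pivot $d_v$. Thus $w_v$ is given by a Schur complement. As a function on the remaining words, it depends only on which words were eliminated.

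Condition on the set of words numbered $1,\dots,v$. This fixes $p_v$ as a distribution over trees on that set. The word numbered $v$ is still uniform among the $v-1$ non-anchor members of the set.

The number of marks at step $v$ equals the number of dependents of this word after the step. For every numbering, the tree at that point has distribution $p_v$. Every such tree has $v-1$ edges between words, so the expected number of marks is at most $1$. The expected total is at most $n-1$. ∎

Theorems 1 and 2 also apply to unconstrained spanning trees of any weighted digraph. Treat ROOT as an extra word, make it the anchor, and give it a single edge to a new ROOT that no other word can choose.

## 5 Sampling Without Replacement (SWOR)

Discarding repeated samples is inefficient when the earlier trees hold almost all the probability. We instead partition the trees into cells, each containing at most one earlier sample. Such partitions are standard in $k$-best enumeration (Lawler, 1972). We need to split a cell, and to sample from it while avoiding one tree, in $O(n^2)$ time.

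### 5.1 Reinsert in Sequential Form

In §5.1 and §5.2 we consider unconstrained spanning trees with total weight $Z>0$. The single-root constraint returns in §5.3. We use node $0$ as the anchor, as just described. The steps are now $v=1,\dots,n$, the sum defining $d_v$ includes $x=0$, and the anchor is never marked.

Let $L$ be the $n\times n$ Laplacian, with $L(y,x)=-w(y,x)$ for $x\ne y$ and $L(y,y)=\sum_{x\ge0,\,x\ne y}w(y,x)$. The Matrix-Tree Theorem states that $\det L=Z$. The elimination factors $L$ as $U\Lambda$, where $U$ is upper triangular, $\Lambda$ is unit lower triangular, and

$$
U(v,v)=d_v,\qquad U(y,v)=-w_v(y,v),\qquad \Lambda(v,x)=-q_v(x)\qquad(1\le x,y<v).
$$

We also store the vector $-\Lambda\mathbf 1$, whose entries are $-q_v(0)$, and call it column $0$ of $\Lambda$.

The **state** of a graph consists of its weights, $Z$, these factors, $U^{-1}$ and $\Lambda^{-1}$. Triangular factorization and inversion take $O(n^\omega)$ time (Bunch and Hopcroft, 1974), so a state can be computed within that bound.

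We say that the factors are **accessible** if any row of $U$ can be produced in $O(n)$ time, and any column $x\ge0$ of $\Lambda$ can be read from row $x+1$ downwards in $O(1)$ time per entry.

**Lemma 1.** *With accessible factors, Reinsert can be run so that each step takes $O(n)$ time and the final head of word $y$ is known after step $y$.*

*Proof.* At step $y$, read row $y$ of $U$ and store column $y-1$ of $\Lambda$. The columns stored so far contain $q_y$. Perform the step using the bucket of marked words and a scan of $\sigma$. This gives $y$ its first head $x$.

All later heads of $y$ depend only on $x$ and on the coins of $y$, so we toss those coins now. Start with $c=d_yq_y(x)$. For $v=y+1,\dots,n$, put $a=U(y,v)\Lambda(v,x)$ and toss a coin with success probability $a/c$.

- On failure, replace $c$ by $c-a$.
- On success, put $y$ in bucket $v$, set $x=v$ and $c=-U(y,v)$, and begin reading column $v$.

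By (1), $c=w_{v-1}(y,x)$ before each toss, so these are the probabilities of Algorithm 1. Each toss takes $O(1)$ time, and the last value of $x$ is the final head of $y$. The tree itself is still updated at the steps whose buckets contain $y$. ∎

**Lemma 2.** *Suppose that we have the state of a graph and change the weights $w(z,\cdot)$ of one word. Let $Z'$ be the new total weight.*

1. *If $Z'>0$, the new state can be computed in $O(n^2)$ time.*
2. *If the change deletes one edge, $Z'$ can be computed in $O(n)$ time. If also $Z'>0$, the new factors are accessible after $O(n)$ time, with the old state left intact.*

This is a form of the classical rank-one update of triangular factors (Bennett, 1965; Gill et al., 1974). Appendix A gives the proof.

### 5.2 Avoiding One Tree

Let $\tau$ be a tree of positive weight such that $R=Z-w(\tau)>0$. Let $Z_z$ be the total weight of the trees with $t(z)\ne\tau(z)$. These are the trees that remain when the edge of $z$ in $\tau$ is deleted, so Lemma 2 gives all the $Z_z$ in $O(n^2)$ time.

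We sample from the union of these $n$ sets by the coverage method of Karp, Luby and Madras (1989). A tree that belongs to many sets causes many rejections. As in their self-adjusting algorithm, this is offset by making those rejections cheap.

**Algorithm 2: Avoid$(\tau)$**

1. Choose a word $z$ with probability proportional to $Z_z$.
2. Run the sampler of Lemma 1 with the edge of $z$ in $\tau$ temporarily deleted.
3. As soon as a word $y<z$ gets a final head different from $\tau(y)$, abandon the trial and return to line 1.
4. If this never happens, finish the run and return its tree.

If the abandoned trials reach a total of $n^2$ steps, we switch to the following fallback. For $z=1,2,\dots$, compute $Z_z$ and $R$ in the current graph. With probability $Z_z/R$, delete the edge of $z$ in $\tau$ and return a sample. Otherwise delete all other head choices of $z$, update the state, and continue.

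For $t\ne\tau$, let $\delta(t)$ be the number of words on which $t$ and $\tau$ differ, and let $\rho(t)$ be the smallest number of such a word.

**Lemma 3.** *Avoid returns each $t\ne\tau$ with probability $w(t)/R$. It takes worst-case time $O(n^3)$ and expected time*

$$
O\Big(n^2+\frac nR\sum_{t\ne\tau}w(t)\,\delta(t)\,\rho(t)\Big). \tag{7}
$$

*Proof.* Put $A=\sum_zZ_z$, and imagine that every trial is run to completion. By Theorem 1, a trial produces each pair $(z,t)$ with $t(z)\ne\tau(z)$ with probability $w(t)/A$. It succeeds exactly when $z=\rho(t)$. Thus it succeeds with probability $R/A$, and on success it has the required distribution, whatever happened in earlier trials.

The fallback draws $\rho(t)$ from its correct distribution and then draws $t$ given $\rho(t)$. It therefore has the required distribution too.

A failed trial stops after $\rho(t)$ steps and costs $O(n\rho(t))$, by Lemmas 1 and 2. The expected number of trials is at most $A/R$. Whether a trial is started depends only on earlier trials, so the expected total number of steps in failed trials is at most

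$$\frac AR\sum_{t\ne\tau}\frac{w(t)}A\,(\delta(t)-1)\,\rho(t).$$

A successful trial costs $O(n^2)$. The fallback costs $O(n^3)$ by Lemma 2, and this can be charged to the $n^2$ failed steps that precede it, at $O(n)$ each. This proves (7). There are never more than $n^2+n$ failed steps, which gives the worst-case bound. ∎

### 5.3 Improvement 2: Reinsert-SWOR

Number all $n$ words uniformly at random. A **cell** is the set of positive-weight spanning trees of a graph obtained by deleting edges.

Following WilsonMarginal, we impose the single-root constraint through the top word. For each word $r$ whose ROOT edge has positive marginal, let $G_r$ be the graph in which $r$ can choose only ROOT and no other word can choose ROOT. The cells of these graphs partition the support of $p$, and the marginals give their total weights.

During preprocessing we compute the state of one such graph $G_{r_0}$. The state of any other $G_r$ is obtained, when first needed, by changing the weights of $r$ and then those of $r_0$. The intermediate graph has a positive-weight spanning tree: take one of $G_r$ and reattach $r_0$ to ROOT. Lemma 2 therefore applies to both changes, and they cost $O(n^2)$.

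**Algorithm 3: One draw of Reinsert-SWOR**

1. Choose a cell in proportion to the total weight of its trees that have not been drawn.
2. If it contains no earlier sample, draw $t$ from it by Lemma 1.
3. Otherwise let $\tau$ be its earlier sample and draw $t$ by Avoid$(\tau)$. Let $z$ be the first word *in sentence order* on which $t$ and $\tau$ differ. Split the cell according to whether $z$ has head $\tau(z)$, and compute both states by Lemma 2.
4. Record $t$ in its cell and return it.

**Theorem 3.** *Reinsert-SWOR samples dependency trees without replacement, exactly. After $O(n^\omega)$ preprocessing, each draw takes worst-case time $O(n^3)$ and expected time $O(n^2)$, even conditionally on the earlier outputs. Hence $k$ trees take expected time $O(n^\omega+kn^2)$.*

*Proof.* Each split separates $t$ from $\tau$. Both new cells thus have positive weight, and every cell contains at most one earlier sample. By Theorem 1 and Lemma 3, an undrawn tree is returned with probability proportional to its weight. This holds for every fixed numbering.

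There are at most $n+n^n$ cells, so a balanced tree of partial sums supports line 1 and its updates in $O(n\log n)$ time. All other work outside Avoid takes $O(n^2)$ time. Lemma 3 now gives the worst-case bound.

The outputs, viewed as trees on the original sentence, have the same joint distribution for every numbering. They are therefore independent of the numbering. Because splits use sentence order, both the partition and the chosen cell are functions of the outputs. Conditionally on the earlier outputs and the chosen cell, the numbering is still uniform.

For a fixed tree $t\ne\tau$ in that cell, $\rho(t)$ is then the minimum of a uniformly random $\delta(t)$-element subset of $\{1,\dots,n\}$. Hence

$$
\delta(t)\,\mathbb E[\rho(t)]=\delta(t)\,\frac{n+1}{\delta(t)+1}\le n.
$$

Since $\sum_{t\ne\tau}w(t)=R$, the average of (7) over the numbering is $O(n^2)$. ∎

Choosing $G_r$ by its marginal and applying Lemma 1, without recording any samples, also gives $k$ trees *with* replacement in worst-case time $O(n^\omega+kn^2)$.

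## 6 Conclusion

A single Gaussian elimination can be shared by all samples from a dependency tree distribution. Reversing it with the help of an ordered list produces an unbiased tree after an expected linear number of head changes. The same sampler reveals final heads one at a time, which permits early rejection and gives sampling without replacement in expected quadratic time per tree. Neither bound depends on the weights.

## Limitations

Our results are theoretical, and we report no timings. They assume exact arithmetic. The elimination (1) involves no subtraction, but the SWOR updates do, and we have not analysed their behaviour in floating point.

The gains concern repeated sampling. For a single tree we do not improve on $O(n^\omega)$. The alias tables take $O(n^3)$ memory, and Reinsert-SWOR takes $O(kn^2)$. We leave open whether SWOR can also reach linear time per tree for arbitrary weights. All results concern first-order models.

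## A Updating the Triangular Factors

*Proof of Lemma 2.* The new Laplacian is $L'=L+e_zb^\top$ for some vector $b$. Define

$$
f=U^{-1}e_z,\qquad g^\top=b^\top\Lambda^{-1},\qquad
\gamma_v=1+\sum_{u=v}^nf_ug_u\quad(1\le v\le n+1).
$$

These quantities take $O(n^2)$ time to compute. When one edge is deleted, $b$ has at most two non-zero entries and they take $O(n)$ time. We have

$$L'=U(I+fg^\top)\Lambda,$$

so $Z'=\gamma_1Z$.

Suppose that $Z'>0$. By triangularity, the displayed identity remains true when all matrices are restricted to the indices $v,\dots,n$. Taking determinants gives $\gamma_v=\prod_{u\ge v}d'_u/d_u>0$, where $d'_u$ are the pivots of the new graph.

Define an upper triangular matrix $\tilde U$ and a unit lower triangular matrix $\tilde\Lambda$ by

$$
\tilde U(y,v)=\mathbf 1[y=v]+\frac{f_yg_v}{\gamma_{v+1}}\quad(y\le v),\qquad
\tilde\Lambda(v,x)=\frac{f_vg_x}{\gamma_v}\quad(x<v).
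$$

In particular, $\tilde U(v,v)=\gamma_v/\gamma_{v+1}$. We check that $\tilde U\tilde\Lambda=I+fg^\top$. Fix $y$ and $x$, and let $s=\max(x,y)$. In the sum $\sum_{v\ge s}\tilde U(y,v)\tilde\Lambda(v,x)$, the term $v=s$ equals $\mathbf 1[y=x]+f_yg_x/\gamma_{s+1}$. The other terms add up to

$$
f_yg_x\sum_{v>s}\frac{f_vg_v}{\gamma_v\gamma_{v+1}}
=f_yg_x\sum_{v>s}\Big(\frac1{\gamma_{v+1}}-\frac1{\gamma_v}\Big)
=f_yg_x\Big(1-\frac1{\gamma_{s+1}}\Big).
$$

The total is $\mathbf 1[y=x]+f_yg_x$, as required.

An invertible matrix has at most one factorization into an upper triangular matrix times a unit lower triangular matrix. The new factors are therefore $U'=U\tilde U$ and $\Lambda'=\tilde\Lambda\Lambda$. Their entries are

$$
U'(y,v)=U(y,v)+\frac{g_v}{\gamma_{v+1}}\sum_{u=y}^{v}U(y,u)f_u\qquad(y\le v),
$$

$$
\Lambda'(v,x)=\Lambda(v,x)+\frac{f_v}{\gamma_v}\sum_{u=\max(x,1)}^{v-1}g_u\Lambda(u,x)\qquad(0\le x<v).
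$$

The second formula covers column $0$ because $-\Lambda'\mathbf 1=\tilde\Lambda(-\Lambda\mathbf 1)$. Each sum gains one term when $v$ increases by one. Rows of $U'$ and columns of $\Lambda'$ can thus be read in $O(1)$ time per entry. This proves part 2 and yields both factors in full in $O(n^2)$ time.

Finally, $(U')^{-1}=\tilde U^{-1}U^{-1}$ and $(\Lambda')^{-1}=\Lambda^{-1}\tilde\Lambda^{-1}$. In the strictly triangular part of $\tilde U$ or $\tilde\Lambda$, each entry is a row term times a column term. A linear system in either matrix, or in its transpose, can therefore be solved in $O(n)$ time by substitution with one running sum. Solving $2n$ such systems gives both inverses and proves part 1. ∎
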